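\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,algorithm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\Solve}{\operatorname{Solve}}

\title{When does a Neyman-orthogonal score have a closed form?\\
A characterization with application to the Cox model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

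\begin{abstract}
We study a scalar target that is identified by conditional estimating equations together with several nuisance functions, each depending on its own subset of the covariates. We ask when the Neyman-orthogonal score proportional to the influence function has a closed form. By this we mean a finite expression in a smooth density and the true parameters that uses smooth composition, implicit functions, and linear operations of finite order such as differentiation and integration. All smooth, well-posed systems with a given dependence graph admit such an expression if and only if every strongly connected set of nuisance functions has a member whose arguments are shared by the whole set. In that case, $J$ nuisance functions require at most $J(J+3)/2$ conditional expectations. We also give a test for individual models with two nuisance functions of disjoint variables. In the partially linear Cox model with a binary treatment and covariate-dependent censoring, it shows that neither the efficient score nor the information has a closed form near any smooth law with positive covariate density and hazards. The impossibility proofs adapt a rank method from algebraic complexity theory.
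\end{abstract}

\section{Introduction}

Debiased machine learning gives root-$n$ inference from nuisance estimators that converge at the rate $o_p(n^{-1/4})$, provided that the score is Neyman-orthogonal \cite{dml,lr}. To use it in a new model, one must first find such a score, and an explicit expression is the most convenient answer.

Ren, Su, Liu, McKeague and Zhao \cite{ren} give a recipe for nuisance functions defined by $M$-estimation, either jointly with the target or in stages. They take the influence function of a working $M$-estimator as the score, so that no efficiency is lost relative to that estimator, and they express its auxiliary functions as ratios of conditional expectations. Related constructions appear in \cite{newey,flm,luedtke}. In the theorems of \cite{ren}, all nuisance functions have the same argument. Remark~4 of that paper proposes the approach more widely, and names the partially linear Cox model as a motivating case.

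In the Cox model, one nuisance function depends on time and the other on covariates. When the arguments differ in this way, the influence function is usually characterized by a projection or an integral equation \cite{sasieni,huang,zhong,ac07}. The same is true of estimation with known marginals \cite{brw} and of interval censoring \cite{gg}, and numerical and variational methods have been developed for such problems \cite{carone,autodml}. These influence functions are commonly said to have no closed form, but we know of no published proof for these models. How far an explicit calculus of orthogonal scores can reach has therefore been unclear.

We make two contributions. The first is a necessary and sufficient condition. Draw an arrow from one unknown to another when the equation for the first involves the second. Call the graph \emph{nested} if every strongly connected set of nuisance functions has a member whose arguments are shared by the whole set. There are two cases.
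\begin{itemize}
\item[]\textbf{Case I.} The graph is nested. Then every smooth, well-posed system with this graph has an explicit orthogonal score, built from conditional expectations and arithmetic (Theorem~\ref{thm:pos}).
\item[]\textbf{Case II.} The graph is not nested. Then there is a well-posed linear system with this graph whose influence function has no closed form (Theorem~\ref{thm:neg}).
\end{itemize}
The negative statement allows far more operations than the positive one uses. They include densities, derivatives, multiple integrals, quantiles and arbitrary smooth functions, and the true nuisance functions are supplied for free.

The second contribution is a test for individual models with two interacting nuisance functions of disjoint variables (Theorem~\ref{thm:two}). We apply it to additive regression, known marginals, interval censoring with separated inspection times, and the partially linear Cox model with covariate-dependent censoring (Theorem~\ref{thm:cox}).

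The obstruction is the same in every case. High-order derivatives of the influence function with respect to the law contain arbitrarily long products of large matrices, and the derivatives of a finite formula cannot. The rank argument behind the last assertion is due to Limaye, Srinivasan and Tavenas \cite{lst}, who built on \cite{nw} to prove lower bounds for arithmetic circuits of constant depth. We extend it from circuits to smooth operations on functions, and we locate the matrix products inside semiparametric models.

Section~\ref{sec:main} defines closed forms and states the general results. Section~\ref{sec:cox} treats the Cox model, and Section~\ref{sec:conc} discusses scope. The remaining proofs are in the Appendix.

\section{Closed forms for orthogonal scores}\label{sec:main}

Let $W$ have law $P$ and contain covariates $X=(X_1,\dots,X_d)$, and write $\PP g=\int g\,dP$. Fix sets $S_1,\dots,S_J\subseteq\{1,\dots,d\}$, put $S_0=\emptyset$, and let $E_j=E[\,\cdot\mid X_{S_j}]$. The unknowns are a scalar $\beta$ and real functions $f=(f_1,\dots,f_J)$, where $f_j$ depends on $X_{S_j}$. Their true values $(\beta_0,f_0)$ satisfy
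\begin{equation}\label{eq:system}
E_j\,\psi_j(\beta_0,f_0(X);W)=0,\qquad j=0,\dots,J,
\end{equation}
for known functions $\psi_j$. Let $\partial_0$ denote differentiation in $\beta$, and $\partial_l$ differentiation in the value of $f_l$. Joint $M$-estimation with criterion $m$ corresponds to $\psi_j=\partial_jm$. Sequential $M$-estimation uses a different criterion at each stage.

The \emph{dependence graph} has nodes $0,\dots,J$, labelled by the sets $S_j$. For $j\ne l$ it has an arrow $j\to l$ when $\psi_j$ is allowed to depend on the $l$th unknown. We assume that every node can be reached from $0$, since other nodes play no part in defining $\beta_0$.

Put $A_{jl}=\partial_l\psi_j(\beta_0,f_0(X);W)$. Following \cite{ren}, consider the augmented score
\begin{equation}\label{eq:score}
\psi^*(\beta,f,h;w)=\psi_0(\beta,f(x);w)+\sum_{j=1}^Jh_j(x_{S_j})\,\psi_j(\beta,f(x);w).
\end{equation}
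It is Neyman-orthogonal when $h$ solves the adjoint equations
\begin{equation}\label{eq:adjoint}
E_l\Big[A_{0l}+\sum_{j=1}^Jh_jA_{jl}\Big]=0,\qquad l=1,\dots,J.
\end{equation}
We write $h_0$ for the solution and $\psi^*_P=\psi^*(\beta_0,f_0,h_0;\cdot)$.

\begin{assumption}\label{as:reg}
The system has the following properties.
\begin{itemize}
\item[(a)] (Boundedness) The function $f_0$ is bounded. Each $\psi_j$ is twice continuously differentiable in the unknowns, with first and second derivatives bounded on bounded sets, uniformly in $w$.
\item[(b)] (Well-posedness) There is $c>0$ such that, for every $\cC\subseteq\{1,\dots,J\}$ and all bounded functions $h_j(X_{S_j})$,
\[
\sum_{l\in\cC}\Big\|E_l\sum_{j\in\cC}h_jA_{jl}\Big\|_2^2\ge c^2\sum_{j\in\cC}\|h_j\|_2^2 .
\]
\end{itemize}
\end{assumption}

Condition (b) holds for a joint criterion with a coercive Hessian. It also holds for a sequence of such criteria, because the operator is then block triangular.

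\begin{remark}[Uniqueness of the score]\label{rem:unique}
Take a path of laws with score $\dot\ell$ along which the solution of \eqref{eq:system} is differentiable. Differentiating the moment condition for $\psi^*$ gives $\dot\beta\,\PP\partial_0\psi^*=-\PP(\psi_P^*\dot\ell)$. Hence $\psi_P^*$ is proportional to the influence function when $\PP\partial_0\psi^*\ne0$. The same identity holds for any other orthogonal score that is valid along the path and has differentiable nuisance functions. If the law is unrestricted, all such scores with nonzero derivative in $\beta$ are therefore proportional; see \cite{newey,ckb}. In a restricted model, other orthogonal scores can exist (Remark~\ref{rem:approx}).
\end{remark}

\subsection{The meaning of a closed form}

We take the sample space to be a compact box times a finite set, and \emph{smooth} means $C^\infty$. The \emph{input} is a finite list of smooth functions on boxes. For a statistical model it consists of the density, with one component for each value of the discrete variables, and the true parameters. Numbers count as functions on a box of dimension zero. A linear map $\cL$ between spaces of smooth functions on boxes has \emph{finite order} if there is $k_0$ such that $\|\cL u\|_{C^k}\le C_k\|u\|_{C^{k+k_0}}$ for all $k$.

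\begin{definition}\label{def:formula}
A \emph{formula} is obtained from the components of the input and from arbitrary fixed smooth functions by finitely many of the following operations.
\begin{itemize}
\item[(F1)] Apply a fixed linear map of finite order to a formula.
\item[(F2)] Compose formulas, forming $\Psi(\Psi_1(x),\dots,\Psi_k(x))$.
\item[(F3)] Solve $\Psi(x,u)=0$ for $u=u(x)\in\mathbb R^k$, where $\Psi$ is a list of $k$ formulas and the root is unique, interior and has nonsingular Jacobian.
\end{itemize}
A quantity has a \emph{closed form near} a reference input if one formula, or a finite list of formulas for its components, gives its value for all admissible inputs in a $C^\infty$ neighbourhood of the reference.
\end{definition}

Operation (F1) includes derivatives of any order, definite and indefinite integrals, and evaluation at points. It also includes solving any well-posed Fredholm equation of the second kind whose kernel is fixed and smooth. Adding (F2) gives arithmetic, conditional expectations given subvectors, density ratios, hazards and survival functions. Operation (F3) gives conditional quantiles and pointwise $M$-estimands. Since the outer function in (F2) may depend on the law, a density can be evaluated at a quantile. The fixed ingredients may be tailored to the reference law.

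\subsection{Nested systems}

A set of nodes is \emph{strongly connected} if each member can be reached from every other by arrows within the set. Singletons qualify.

\begin{definition}
The dependence graph is \emph{nested} if every nonempty strongly connected set $\cC\subseteq\{1,\dots,J\}$ contains a node $i$ with $S_i\subseteq S_j$ for all $j\in\cC$.
\end{definition}

For a nested graph, Algorithm~\ref{alg} solves \eqref{eq:adjoint}. It is block Gaussian elimination, ordered so that every pivot is multiplication by a function. Ties are broken by a fixed rule.

\begin{algorithm}[ht]
\caption{$\Solve(\cC,g)$}\label{alg}
\textbf{Input:} a set $\cC\subseteq\{1,\dots,J\}$ and bounded random variables $(g_l)_{l\in\cC}$.\\
\textbf{Output:} functions $h_j(X_{S_j})$, $j\in\cC$, with $E_l[g_l+\sum_{j\in\cC}h_jA_{jl}]=0$ for $l\in\cC$.

\smallskip
\textbf{Step I.} If $\cC$ is empty, return the empty list.

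\smallskip
\textbf{Step II.} If $\cC$ is not strongly connected, choose a strongly connected component $\cC_1$ that receives no arrow from $\cC_2=\cC\setminus\cC_1$. Return
\[
h_{\cC_1}=\Solve(\cC_1,g),\qquad
h_{\cC_2}=\Solve\Big(\cC_2,\big(g_l+\textstyle\sum_{j\in\cC_1}h_jA_{jl}\big)_l\Big).
\]

\textbf{Step III.} Otherwise choose $i\in\cC$ with $S_i\subseteq S_j$ for all $j\in\cC$. Put $\cC'=\cC\setminus\{i\}$, $u=\Solve(\cC',g)$ and $v=\Solve(\cC',(A_{il})_l)$. Return
\[
h_i=-\frac{E_i[g_i+\sum_{j\in\cC'}u_jA_{ji}]}{E_i[A_{ii}+\sum_{j\in\cC'}v_jA_{ji}]},
\qquad h_j=u_j+h_iv_j\quad(j\in\cC').
\]
\end{algorithm}

\begin{theorem}[Closed forms in nested systems]\label{thm:pos}
Suppose that the graph is nested and Assumption~\ref{as:reg} holds.
\begin{itemize}
\item[(i)] The function $h_0=\Solve(\{1,\dots,J\},(A_{0l})_l)$ is well defined, is bounded and solves \eqref{eq:adjoint}. It requires arithmetic and at most $J(J+3)/2$ conditional expectations. If the density is smooth and positive and $f_0$ and the $\psi_j$ are smooth, then $\psi_P^*$ has a closed form near $P$.
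\item[(ii)] For $f$ and $h$ bounded by a fixed constant,
\[
|\PP\psi^*(\beta_0,f,h;W)|\lesssim\|f-f_0\|_2^2+\|f-f_0\|_2\|h-h_0\|_2 .
\]
\end{itemize}
\end{theorem}

Part (ii) is the bias bound used in cross-fitting with $o_p(n^{-1/4})$-consistent nuisance estimators.

\begin{remark}[Comparison with \cite{ren}]
The graph is nested if all the sets $S_1,\dots,S_J$ coincide. It is also nested, for arbitrary sets, if there is no cycle among the nuisance functions. For $J=1$, Algorithm~\ref{alg} returns the ratios in Theorems~1 and~2 of \cite{ren}. For two sequential stages it returns the functions $h_{20}$ and $h_{10}+h_{30}$ of their Theorem~3. Without cycles the algorithm is a backward chain rule, as in \cite{luedtke}. Nested conditioning sets also play a central part in the efficiency theory of sequential moment restrictions \cite{ac12}.
\end{remark}

\begin{example}[The condition is not pairwise]
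A joint criterion of the form
\[
m_1(\beta,f_1(X_1,X_3),f_3(X_3);W)+m_2(\beta,f_2(X_2,X_3),f_3(X_3);W)
\]
has a nested graph, although neither of $S_1,S_2$ contains the other. The criterion
\[
m_1(\beta,f_1(X_1),f_3(X_1,X_2);W)+m_2(\beta,f_2(X_2),f_3(X_1,X_2);W)
\]
does not, although any two functions that interact directly have comparable sets of arguments.
\end{example}

\subsection{Systems that are not nested}

\begin{theorem}[Necessity of nesting]\label{thm:neg}
Suppose that the graph is not nested. Then there is a system \eqref{eq:system} with this graph, on $[0,1]^d$ times a finite set, with the following properties.
\begin{itemize}
\item[(i)] The $\psi_j$ are smooth and affine in the unknowns. Under every law, the system has a unique bounded solution and satisfies Assumption~\ref{as:reg}. If all arrows come in opposite pairs, then $\psi_j=\partial_jm$ for a strictly convex quadratic criterion $m$.
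\item[(ii)] For no choice of numbers $c_P\ne0$ does $c_P\psi_P^*$ have a closed form near the uniform law.
\end{itemize}
\end{theorem}

Theorems~\ref{thm:pos} and~\ref{thm:neg} together give the characterization. The proof of Theorem~\ref{thm:neg} rests on the following criterion. Coordinates of $\mathbb R^N$ are numbered $0,\dots,N-1$. We write $e_0$ for the first unit vector and $\mathbf 1$ for the vector of ones.

\begin{proposition}\label{prop:rank}
Let $\cI$ be a real functional of a smooth input $q$. Suppose that for arbitrarily large $r$ there are an integer $r'\ge r$ and a constant $c\neq0$ with the following property. For every $N$ there are smooth functions $q_1[M],\dots,q_r[M]$, indexed by the $N\times N$ zero--one matrices $M$, and smooth functions $q_{r+1},\dots,q_{r'}$. All have $C^k$ norm $O(N^{2k+2})$ for every $k$, and
\begin{equation}\label{eq:product}
\partial_{\epsilon_1}\cdots\partial_{\epsilon_{r'}}\,
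\cI\Big(\sum_{i\le r}\epsilon_iq_i[M_i]+\sum_{i>r}\epsilon_iq_i\Big)\Big|_{\epsilon=0}
=c\,e_0^\top M_1\cdots M_r\mathbf 1+O(N^{-\kappa})
\end{equation}
for every $\kappa$. The bounds are uniform in the matrices. Then no formula agrees with $\cI$ near $\epsilon=0$ on all these families.
\end{proposition}

\subsection{Individual models with two nuisance functions}

Theorem~\ref{thm:neg} produces one difficult system for each graph. The next result can be checked in a given model at a given law.

Let $\cS$ and $\cT$ be boxes of positive dimension. Let $Q_0$ and $Q_1$ be polynomials of degree at most two in $(a,b)$, with coefficients that are smooth in $(s,t)\in\cS\times\cT$. Let $\cH$ be $L_2(\cS)\times L_2(\cT)$ or its subspace $\{\int b=0\}$. The subspace is used when only $a+b$ is identified. For small smooth $q$, define
\begin{equation}\label{eq:variational}
\cI(q)=\min_{(a,b)\in\cH}\iint\{Q_0+q(s,t)Q_1\}(a(s),b(t))\,ds\,dt .
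\end{equation}

\begin{theorem}[A test for two nuisance functions]\label{thm:two}
Assume the following.
\begin{itemize}
\item[(a)] The quadratic part of $\iint Q_0$ is coercive on $\cH$. Denote the minimizer for $q=0$ by $(a_0,b_0)$.
\item[(b)] At some point $(s,t)$, the derivative $\partial_a\partial_bQ_1$ is nonzero, and so is the gradient $(\partial_aQ_1,\partial_bQ_1)$ evaluated at $(a_0(s),b_0(t))$.
\end{itemize}
Then $\cI$ has no closed form near $q=0$, even among functions $q$ that vanish near the boundary.
\end{theorem}

Consider a joint criterion $m(\beta,f_1(S),f_2(T);W)$ with $X=(S,T)$. Fix the conditional law of $W$ given $X$, and suppose that the gradient of $m$ at the truth has conditional mean zero given $X$. The truth then solves \eqref{eq:system} for every design density $p$ of $X$. Let $H(x)=(E[A_{jl}\mid X=x])_{0\le j,l\le2}$. Equations \eqref{eq:adjoint} are the normal equations for the integral of $p\,(1,h_1,h_2)H(1,h_1,h_2)^\top$. Impose $\int h_2=0$ if $m$ depends on $f_1,f_2$ only through their sum.

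\begin{corollary}\label{cor}
Suppose that $H$ is smooth and $H_{12}$ vanishes nowhere. Let $p_0$ be a smooth positive design density at which this quadratic problem is coercive. Then either $h_0$ is the same for all designs near $p_0$, or it has no closed form near $p_0$.
\end{corollary}

\begin{proof}
Take $p\propto p_0(1+q)$ and $Q_0=Q_1=p_0\,(1,a,b)H(1,a,b)^\top$. If the gradient in (b) vanishes identically, then $(a_0,b_0)$ is the minimizer for every small $q$. Otherwise Theorem~\ref{thm:two} applies, and a formula for $h_0$ would give one for $\cI$.
\end{proof}

For least squares in the model $Y=\beta D+f_1(S)+f_2(T)+\varepsilon$, the first alternative holds exactly when $E[D\mid S,T]$ is additive. Two classical information bounds are covered in the same way.

\begin{example}[Known marginals]
If both marginals of $(S,T)$ are known, the variance bound for $Eg(S,T)$ is $\min_{a,b}E\{g-a(S)-b(T)\}^2$ \cite{brw}. Let $g$ be smooth and not additive, and let $p_0$ be a smooth positive density. For $p\propto p_0(1+q)$, the bound is $\cI(q)/\iint p_0(1+q)$ with $Q_0=Q_1=p_0(g-a-b)^2$. As a functional of $p$, it has no closed form near $p_0$.
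\end{example}

\begin{example}[Interval censoring]
Let a failure time have distribution function $F$, with a smooth positive density on $[0,1]$. We observe only its position relative to inspection times $(S,T)$, which are independent of it \cite{gg}. Suppose that $(S,T)$ has a smooth positive density $p$ on $\cS\times\cT$, where $\cS<\cT$ are disjoint compact intervals in $(0,1)$. The target is $\int_{\cS\cup\cT}gF$, for a smooth $g$ not identically zero on $\cS\cup\cT$. A perturbation of $F$ that equals $a$ on $\cS$ and $b$ on $\cT$ has Fisher information $\iint pQ$, where
\[
Q=\frac{a^2}{F(s)}+\frac{(b-a)^2}{F(t)-F(s)}+\frac{b^2}{1-F(t)} .
\]
The variance bound is therefore $\sup_{a,b}\{2\int_\cS ga+2\int_\cT gb-\iint pQ\}$. For $p\propto p_0(1+q)$ it equals $-\cI(q)\iint p_0(1+q)$, where $Q_1=p_0Q$ and $Q_0=Q_1-2g(s)a/|\cT|-2g(t)b/|\cS|$. The form $Q$ is positive definite with a nonzero cross term, and $(a_0,b_0)$ is not identically zero. Hence the bound has no closed form near any such $p_0$.
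\end{example}

\section{Application to the partially linear Cox model}\label{sec:cox}

\subsection{Notation and assumptions}

Let $D\in\{0,1\}$ be a treatment, and let $X$ take values in a box of positive dimension. The failure time has conditional hazard
\[
\lambda(t\mid D,X)=\lambda_0(t)\exp\{\beta_0D+f_0(X)\}.
\]
Given $(D,X)$, censoring is independent of failure and has an unrestricted survival function $G(t\mid D,X)$. Follow-up ends at time $1$. We observe $(X,D)$, the follow-up time $T$ and the failure indicator $\Delta$.

The input consists of the density $p(d,x)$ of $(D,X)$ together with $G$, $\lambda_0$, $f_0$ and $\beta_0$. The density of the observed data is a formula in this input. Call the law \emph{regular} if the input is smooth and $p$, $\lambda_0$, $G$ and $-\partial_tG$ are positive. Observed failures have subdensity
\[
w_d(t,x)=p(d,x)\,G(t\mid d,x)\,\lambda(t\mid d,x)\exp\Big\{-\int_0^t\lambda(s\mid d,x)\,ds\Big\}.
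\]
By \cite{sasieni,huang,zhong}, the information for $\beta_0$ and the efficient score are
\begin{equation}\label{eq:cox}
I_P=\min_{a,b}\sum_{d=0}^1\iint w_d\{d-a(t)-b(x)\}^2\,dt\,dx,
\qquad
\ell^*_P=\int_0^1\{D-a_P(t)-b_P(X)\}\,d\mathbb M(t).
\end{equation}
Here $(a_P,b_P)$ is a minimizer and $\mathbb M$ is the counting process martingale of observed failures.

\subsection{The efficient score}

\begin{theorem}[No closed form in the Cox model]\label{thm:cox}
The information $I_P$ has no closed form near any regular law. Neither does $c_P\ell^*_P$, for any choice of numbers $c_P\neq0$.
\end{theorem}

In particular, the efficient score cannot be obtained from the ratio formula of \cite{ren}, or from any finite iteration of it.

\begin{remark}[Efficiency can be approached]\label{rem:approx}
Let $E^\Delta$ denote expectation given $\Delta=1$. Under this law, let $\omega(t,x)$ be the product of the marginal densities of $T$ and $X$ divided by their joint density. For a function $g(t,d,x)$, apply the weighting used in marginal integration \cite{ln}:
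\[
\mathcal Og=g-\omega\{E^\Delta[g\mid T]+E^\Delta[g\mid X]-E^\Delta g\}.
\]
Then $E^\Delta[\mathcal Og\mid T]=E^\Delta[\mathcal Og\mid X]=0$. The derivative of $E\int\mathcal Og\,d\mathbb M$ with respect to $(\log\lambda_0,f_0)$ in the direction $(a,b)$ is $-E[\Delta\,\mathcal Og\,\{a(T)+b(X)\}]=0$. Changing the integrand leaves the mean at zero, so this score is exactly orthogonal.

Now take $g_k=\{(1-E^\Delta[\cdot\mid X])(1-E^\Delta[\cdot\mid T])\}^kD$. By von Neumann's theorem on alternating projections, $g_k\to D-a_P-b_P$ in $L_2$. At a regular law, $\mathcal O$ is bounded and fixes this limit. Thus closed-form orthogonal scores come arbitrarily close to the efficient score. By Theorem~\ref{thm:cox}, none of them is efficient throughout a neighbourhood.
\end{remark}

\section{Conclusion}\label{sec:conc}

An explicit calculus of influence functions for the systems \eqref{eq:system} extends exactly to the nested graphs. For any other graph, a general method must use an operation outside Definition~\ref{def:formula}, such as an iteration of unbounded length or the variational step of automatic debiasing \cite{autodml}.

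The negative results concern finitely many smooth operations. They do not cover nonsmooth operations, infinite series or general systems of differential equations, and they do not preclude efficient estimation. The proof for the Cox model varies the censoring law with the covariates. It leaves open the submodel in which censoring is independent of them.

\appendix

\section{Notation}

In the proofs of the negative results, $N\to\infty$ with $r$ fixed. Constants may depend on everything except $N$, the matrices, their indices and the point of evaluation. A quantity is \emph{negligible} if it is $O(N^{-\kappa})$ for every $\kappa$. The symbol $\approx$ denotes equality up to a negligible error, measured in $L_2$ for functions.

Given smooth functions $\chi_0,\dots,\chi_r$ with disjoint compact supports and $\int\chi_i^2=1$, put
\begin{equation}\label{eq:waves}
\phi_{i,z}(x)=\sqrt2\,\chi_i(x)\cos\{N(z+1)x_1\},\qquad z=0,\dots,N-1,
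\end{equation}
where $x_1$ is the first coordinate of $x$. Then $\|\phi_{i,z}\|_{C^k}=O(N^{2k})$. Repeated integration by parts gives
\begin{equation}\label{eq:orth}
\int\phi_{i,z}\phi_{i,z'}\approx1\{z=z'\},\qquad\int\omega\,\phi_{i,z}\approx0
\end{equation}
for every fixed smooth $\omega$, uniformly in any further arguments of $\omega$ in a compact box.

\section{Proof of Theorem~\ref{thm:pos}}

\begin{proof}
(i) We show by induction on $|\cC|$ that Algorithm~\ref{alg} returns a bounded solution. In Step~II, $A_{jl}=0$ for $j\in\cC_2$ and $l\in\cC_1$, so the two calls solve the system on $\cC$.

In Step~III, let $\pi_i$ be the denominator. A function of $X_{S_i}$ can be taken outside $E_l$ for every $l\in\cC$. Apply Assumption~\ref{as:reg}(b) with $h_i=1_B$ and $h_j=1_Bv_j$, where $B$ is an event determined by $X_{S_i}$. The terms with $l\in\cC'$ vanish by the definition of $v$, so $E[1_B\pi_i^2]\ge c^2P(B)$. Hence $|\pi_i|\ge c$ almost surely, and the output is bounded. Each $h_j$ depends only on $X_{S_j}$, because $S_i\subseteq S_j$. For $l\in\cC$,
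\[
E_l\Big[g_l+\sum_{j\in\cC}h_jA_{jl}\Big]
=E_l\Big[g_l+\sum_{j\in\cC'}u_jA_{jl}\Big]+h_i\,E_l\Big[A_{il}+\sum_{j\in\cC'}v_jA_{jl}\Big].
\]
For $l\in\cC'$ both terms vanish, and for $l=i$ they cancel.

Each node $i$ is the pivot of exactly one set $\cC^{(i)}$ in the recursion. The corresponding $v$ and $\pi_i$ do not depend on $g$ and can be stored. A call on $\cC$ then takes $|\cC|$ conditional expectations, and computing $v$ and $\pi_i$ takes $|\cC^{(i)}|$. The set $\cC^{(i)}$ consists of $i$ and its descendants in a forest on $J$ nodes. The total is therefore at most $J+J(J+1)/2$. Under a smooth positive density, each conditional expectation is a quotient of integrals, so the result is a formula.

(ii) By \eqref{eq:system},
\[
\PP\psi^*(\beta_0,f,h)=\PP\psi^*(\beta_0,f,h_0)+\sum_{j=1}^J\PP\big[(h-h_0)_j\{\psi_j(\beta_0,f)-\psi_j(\beta_0,f_0)\}\big].
\]
Expand the first term about $f_0$. Its constant and linear parts vanish by \eqref{eq:system} and \eqref{eq:adjoint}, leaving $O(\|f-f_0\|_2^2)$. The Cauchy--Schwarz inequality bounds the sum.
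\end{proof}

\section{Proof of Proposition~\ref{prop:rank}}

Steps 1 and 2, and the treatment of products in Step 3, adapt the word polynomials and relative rank of \cite{lst}.

\begin{proof}
Take $N=8^\nu$ with $\nu\to\infty$.

\emph{Step 1: a matrix product of large rank.} Put $b_0=1$, and proceed through $i=1,\dots,r$ as follows.
\begin{itemize}
\item If $b_{i-1}<2$, call $i$ a \emph{row index} and set $b_i=3b_{i-1}$. Its labels are $\sigma\in\{0,\dots,3^\nu-1\}$, and $M_i(\sigma)_{zz'}=1\{z'=3^\nu z+\sigma\}$.
\item Otherwise call $i$ a \emph{column index} and set $b_i=b_{i-1}/2$. Its labels are $\sigma\in\{0,\dots,2^\nu-1\}$, and $M_i(\sigma)_{zz'}=1\{z=2^\nu z'+\sigma\}$.
\end{itemize}
Thus $1\le b_i<6$. Regard
\[
H(\sigma_1,\dots,\sigma_r)=e_0^\top M_1(\sigma_1)\cdots M_r(\sigma_r)\mathbf 1
\]
as a matrix. Its $R$ rows correspond to the labels of the row indices, and its $R'$ columns to the labels of the column indices. We have $R/R'=b_r^\nu\ge1$ and $R\le N^r$.

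Fix a row and start from $z_0=0$. The relations above determine nonnegative integers $z_1,\dots,z_r$ and all the column labels uniquely. Induction gives $z_i+1\le2^ib_i^\nu$, which is at most $N$ for large $\nu$. So each row of $H$ has exactly one entry $1$, and its other entries are $0$. Conversely, the column labels and $z_r$ determine the row labels, by running the relations backwards. So each column has at most $N$ ones. Choosing one row for each nonzero column gives an identity submatrix of order at least $R/N$.

\emph{Step 2: relative rank.} Give each index $i>r$ a single label. For $I\subseteq\{1,\dots,r'\}$, let $\#I$ be the number of its elements that are at most $r$. If $I$ has $a$ row indices and $b$ column indices, an array indexed by the labels of $I$ is a $3^{\nu a}\times2^{\nu b}$ matrix $B$. Define
\[
\mu(B)=\operatorname{rank}(B)\big/(3^{\nu a}2^{\nu b})^{1/2}.
\]
This quantity is subadditive. It is multiplicative for products of arrays on disjoint index sets, since these are Kronecker products. Also,
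\[
\mu(B)\le\exp\{-\nu|a\log3-b\log2|/2\}\le1 .
\]
Since $3^a\neq2^b$ unless $a=b=0$, for each $\ell$ there is $\gamma(\ell)>0$, depending only on $\ell$, such that
\begin{equation}\label{eq:small}
\mu(B)\le N^{-\gamma(\ell)}\qquad\text{whenever }1\le\#I<\ell .
\end{equation}

\emph{Step 3: derivatives of a formula.} Evaluate a formula $\Phi$ on the families in \eqref{eq:product}, with $M_i=M_i(\sigma_i)$. Each of (F1)--(F3) preserves joint smoothness in $(\epsilon,x)$. Let $\Phi_I(x)$ be the mixed derivative at $\epsilon=0$ in the variables $(\epsilon_i)_{i\in I}$. It is an array indexed by the labels of $I$. The function $\Phi_\emptyset$ is fixed and does not depend on $N$. We prove two statements by induction on the construction of $\Phi$. Norms and errors are entrywise.
\begin{itemize}
\item[(A)] There is $c_I$ such that $\|\Phi_I\|_{C^k}=O(N^{c_I+2k})$ for every $k$.
\item[(B)] For every $K>0$ there is $\ell(\Phi,K)\ge1$, \emph{not depending on $r$, $r'$ or the directions}, with the following property. If $\#I\ge\ell(\Phi,K)$, then for every fixed linear map $\cL$ of finite order and every $\kappa$, uniformly in $x$,
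\[
(\cL\Phi_I)(x)=B_x+O(N^{-\kappa})\quad\text{for some array $B_x$ with }\mu(B_x)=O(N^{-K}).
\]
\end{itemize}

Given (A), it suffices to prove (B) with $\cL$ the identity. To see this, let the box of $\Phi$ have dimension $m$, let $\cL$ have order $k_0$, and take $k>k_0$. Cover the box by overlapping boxes with sides of order $N^{-3}$. Interpolate on each by a polynomial of degree less than $k$ in each variable, and join the pieces with a smooth partition of unity. By Taylor's theorem, this gives $O(N^{3m})$ points $x_g$ and smooth functions $\zeta_g$ with $\|\zeta_g\|_{C^{k_0}}=O(N^{3k_0})$ and
\[
\Big\|\Phi_I-\sum_g\Phi_I(x_g)\zeta_g\Big\|_{C^{k_0}}
=O\big(N^{-3(k-k_0)}\|\Phi_I\|_{C^k}\big)=O(N^{c_I+3k_0-k}).
\]
For $k$ large, $(\cL\Phi_I)(x)$ is thus within $O(N^{-\kappa})$ of a linear combination of the $O(N^{3m})$ arrays $\Phi_I(x_g)$, with polynomially bounded coefficients. Apply the identity case with $K+3m$ in place of $K$ and a larger $\kappa$, and use subadditivity. The loss $3m$ depends neither on $\cL$ nor on $r$.

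Both statements hold for the input and for fixed functions, where $\Phi_I=0$ if $|I|\ge2$. Suppose that $\Phi$ is obtained by one operation from formulas that satisfy them. We claim that, for $I\neq\emptyset$, $\Phi_I$ is a sum of $O(1)$ terms
\begin{equation}\label{eq:terms}
\omega(x)\prod_{j=1}^t\big(\cL_j\Psi^{(j)}_{I_j}\big)(x).
\end{equation}
Here $I_1,\dots,I_t$ partition $I$ into nonempty sets, each $\Psi^{(j)}$ is an operand, $\omega$ is fixed and smooth, and the $\cL_j$ are fixed maps of finite order.

For (F1) the claim is immediate. For (F2) it is the chain rule, because the map $g\mapsto(\partial^\alpha g)\circ(\Psi_{1,\emptyset},\dots,\Psi_{k,\emptyset})$ has finite order. For (F3), differentiate $\Psi(x,u(x))=0$. This writes the fixed nonsingular Jacobian times $u_I$ as a sum of products of factors $(\partial_u^\alpha\Psi_{I'})(x,u_\emptyset(x))$ and $u_{I''}$, with $I''\subsetneq I$. Induction on $|I|$ removes the latter factors.

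Statement (A) now follows from the Leibniz rule. For (B), let $\ell$ be the largest of the numbers $\ell(\Psi,K)$ over the finitely many operands, and consider one term \eqref{eq:terms}.

If $\#I_j\ge\ell$ for some $j$, apply (B) to that factor. The other factors have $\mu\le1$ and polynomially bounded entries, so the term has the required form.

Otherwise at least $\#I/\ell$ factors satisfy $1\le\#I_j<\ell$. By \eqref{eq:small}, the term has relative rank at most $N^{-\gamma(\ell)\#I/\ell}$. This is at most $N^{-K}$ once $\#I\ge K\ell/\gamma(\ell)$. Summing the terms proves the identity case of (B), and completes the induction.

\emph{Step 4: conclusion.} Suppose that a formula $\Phi$ agrees with $\cI$, and choose an admissible $r\ge\ell(\Phi,2)$. By \eqref{eq:product} and (B), $H=B+O(N^{-r-1})$ with $\mu(B)=O(N^{-2})$. The identity submatrix from Step~1 has order at most $N^r$. The corresponding submatrix of $B$ is therefore within $O(N^{-1})$ of the identity in operator norm, and is invertible for large $N$. Hence $\mu(B)\ge(R/N)/\sqrt{RR'}\ge N^{-1}$, a contradiction.
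\end{proof}

\section{Proofs of Theorems~\ref{thm:neg}, \ref{thm:two} and~\ref{thm:cox}}

\subsection{Proof of Theorem~\ref{thm:neg}}

\begin{proof}
(i) Let $\theta=1/(2J)$. The observation consists of $X\in[0,1]^d$, signs $Y_0,\dots,Y_J$, and a variable $Z_{jl}\in\{-\theta,\theta\}$ for each arrow $j\to l$. If both $j\to l$ and $l\to j$ are present, $Z_{jl}$ and $Z_{lj}$ are the same variable. Write $(\eta_0,\dots,\eta_J)=(\beta,f_1,\dots,f_J)$ and set
\[
\psi_j=\eta_j-\sum_{l:\,j\to l}Z_{jl}\eta_l-Y_j .
\]
The off-diagonal part has norm at most $1/2$, both in the supremum norm and in $L_2$. This gives unique solvability and Assumption~\ref{as:reg}. If all arrows come in opposite pairs, the Jacobian is symmetric and positive definite, which gives the criterion $m$.

(ii) Consider laws under which $X$ is uniform, the $Y_j$ are fair signs independent of each other and of everything else, and the distinct variables $Z_{jl}$ are conditionally independent given $X$ with means $q_{jl}(X)$. Their densities are formulas in $q=(q_{jl})$, and their true parameters are zero. Set $q_{jl}=0$ if there is no arrow $j\to l$. Then
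\[
\psi_P^*=-Y_0-\sum_{j\ge1}h_jY_j,\qquad h_l=E_l\Big[q_{0l}+\sum_{j\ge1}h_jq_{jl}\Big].
\]
Taking differences in the $Y_j$ turns a formula for $c_P\psi_P^*$ into formulas for $c_P$ and $c_Ph_j$, and hence for $h_j$.

Let $\cC$ be a strongly connected set that violates nesting, and fix $j_*\in\cC$. It suffices to show that $\cI(q)=\int h_{j_*}$ satisfies the hypothesis of Proposition~\ref{prop:rank}. The Neumann series gives
\begin{equation}\label{eq:walks}
\cI(q)=\sum_{0\to j_1\to\cdots\to j_m=j_*}
\int E_{j_m}\big[q_{j_{m-1}j_m}\cdots E_{j_2}[q_{j_1j_2}E_{j_1}q_{0j_1}]\big],
\end{equation}
where the sum is over walks that do not return to $0$.

Put $S_*=\bigcap_{j\in\cC}S_j$. By the choice of $\cC$, the set $S_j\setminus S_*$ is nonempty for every $j\in\cC$. Take univariate functions $\phi_{i,z}$ as in \eqref{eq:waves}, supported in $(0,1)$. We construct one walk and attach a direction to each of its steps. The direction attached to a step $j\to l$ perturbs only the component $q_{jl}$.

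First go from $0$ to $j_*$ along a shortest path, attaching the constant function $1$ to each step. Then repeat a closed walk in $\cC$ that visits every node of $\cC$. At its first step, with endpoint $l$, choose an \emph{active coordinate} $k\in S_l\setminus S_*$ and attach $\phi_{0,0}(x_k)$. At each later step, with endpoint $l$, do the following.
\begin{itemize}
\item If $k\in S_l$, attach the constant $1$.
\item If $k\notin S_l$, and this is the $i$th such step, choose $k'\in S_l\setminus S_*$, attach
\[
q_i[M]=\sum_{z,z'}M_{zz'}\,\phi_{i-1,z}(x_k)\,\phi_{i,z'}(x_{k'}),
\]
and make $k'$ the active coordinate.
\end{itemize}
The active coordinate is never in $S_*$, so steps of the second kind keep occurring. After $r$ of them, attach $\sum_z\phi_{r,z}(x_k)$ to the next step, and return to $j_*$ with constants. Let $r'$ be the length of the whole walk. All directions have $C^m$ norm $O(N^{2m+2})$ for every $m$.

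The mixed derivative of \eqref{eq:walks} is a sum over walks of length $r'$ and over assignments of the directions to steps that use the corresponding components. Fix one walk and one assignment, and expand the sums over matrix indices. Each $E_l$ integrates out the coordinates outside $S_l$. The result is therefore a product of univariate integrals, among which the factors $\phi$ are distributed in a way that depends only on the walk and the assignment.

For each $i=0,\dots,r$ there are exactly two factors of the form $\phi_{i,\cdot}$. An integral containing factors with different $i$ is zero, because the supports are disjoint. An integral containing a single factor is negligible. So the contribution is negligible unless each pair forms an integral of its own. In that case, by \eqref{eq:orth}, it is $\approx e_0^\top M_1\cdots M_r\mathbf 1$. The walk that we constructed, with its own assignment, is of this kind. Thus \eqref{eq:product} holds with a positive integer $c$ that does not depend on $N$.
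\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}

\begin{proof}
Write $Q_i^{aa},Q_i^{ab},Q_i^{bb}$ for half the second derivatives of $Q_i$. On $L_2(\cS)\times L_2(\cT)$, define the self-adjoint operator
\[
L[q](a,b)=\Big(\int q\,(Q_1^{aa}a+Q_1^{ab}b)\,dt,\ \int q\,(Q_1^{ab}a+Q_1^{bb}b)\,ds\Big).
\]
Define $L_0$ in the same way, with $Q_0$ in place of $qQ_1$. Let $\Gamma g$ be the unique $u\in\cH$ for which $L_0u-g$ is orthogonal to $\cH$. By (a), $\Gamma$ is bounded and self-adjoint, and $\Gamma L_0$ is the identity on $\cH$.

Put $\alpha_i(s)=\int Q_0^{aa}\,dt$ for even $i$, and $\alpha_i(t)=\int Q_0^{bb}\,ds$ for odd $i$. Applying (a) to mean-zero functions supported in small balls shows that these functions are positive. The normal equations express $\alpha_0a_0$ and $\alpha_1b_0$ through integrals against smooth kernels, so $a_0$ and $b_0$ are smooth.

Let $R^a$ and $R^b$ be half the partial derivatives of $Q_1$ at $(a_0(s),b_0(t))$, and put $\rho[q]=(\int qR^a\,dt,\int qR^b\,ds)$. At $(a_0,b_0)+u$ with $u\in\cH$, the objective in \eqref{eq:variational} equals an affine function of $q$ plus $2\langle\rho[q],u\rangle+\langle u,(L_0+L[q])u\rangle$. Minimizing gives, for small $q$,
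\begin{equation}\label{eq:neumann}
\cI(q)=\text{affine function of }q-\sum_{m\ge0}(-1)^m\big\langle\rho[q],(\Gamma L[q])^m\,\Gamma\rho[q]\big\rangle .
\end{equation}

By (b) and continuity, there are closed balls $\cS'$ and $\cT'$ in the interiors of $\cS$ and $\cT$ such that $Q_1^{ab}$ and one of $R^a,R^b$ do not vanish on $\cS'\times\cT'$. We treat $R^a$. The other case follows by exchanging the roles of $s$ and $t$ below.

Let $r$ be even. Take $\phi_{i,z}$ as in \eqref{eq:waves}, supported inside $\cS'$ for even $i$ and inside $\cT'$ for odd $i$. Regard it as an element of $L_2(\cS)\times L_2(\cT)$ whose other component is zero. By \eqref{eq:orth}, $L_0\phi_{i,z}\approx\alpha_i\phi_{i,z}$, and $\phi_{i,z}$ is at negligible distance from $\cH$. Hence
\begin{equation}\label{eq:green}
\Gamma(\alpha_i\phi_{i,z})\approx\phi_{i,z}.
\end{equation}
Choose a smooth $\chi$ supported inside $\cT'$ with $\int\chi=1$, and define
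\[
q_i[M]=\frac{\alpha_i}{Q_1^{ab}}\sum_{z,z'}M_{zz'}\phi_{i-1,z}\phi_{i,z'},\qquad
q_{r+1}=\frac{\alpha_0\,\phi_{0,0}\,\chi}{R^a},\qquad
q_{r+2}=\frac{\chi\sum_z\phi_{r,z}}{R^a}.
\]
These functions vanish near the boundary and have the required norms. Each $q_i[M]$ oscillates in both $s$ and $t$. By \eqref{eq:orth} and \eqref{eq:green},
\begin{gather*}
\rho[q_i[M]]\approx0,\qquad\Gamma\rho[q_{r+1}]\approx\phi_{0,0},\qquad\rho[q_{r+2}]\approx\sum_z\phi_{r,z},\\
\Gamma L[q_i[M]]\,\phi_{i-1,z}\approx\sum_{z'}M_{zz'}\phi_{i,z'} .
\end{gather*}
For $i<j\le r$ we also have $L[q_j[M]]\,\phi_{i-1,z}=0$, because the supports are disjoint.

The mixed derivative of order $r+2$ comes from the term $m=r$ of \eqref{eq:neumann}. It is the sum over all assignments of the directions to the $r+2$ positions. All factors have polynomially bounded norms, so an assignment is negligible unless $q_{r+1}$ and $q_{r+2}$ occupy the two copies of $\rho$. Reading from the end occupied by $q_{r+1}$, the remaining directions must then appear in the order $1,\dots,r$. Two assignments survive, and they are equal by self-adjointness. Thus \eqref{eq:product} holds with $c=-2$, and Proposition~\ref{prop:rank} applies.
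\end{proof}

\subsection{Proof of Theorem~\ref{thm:cox}}

\begin{proof}
Fix a regular law and an interior point $(t,x)$. Choose $d_*\in\{0,1\}$ different from $a_P(t)+b_P(x)$. Replace $G(t\mid d_*,x)$ by $G(t\mid d_*,x)\{1+q(t,x)\}$, and keep the rest of the input fixed. If $q$ vanishes near the boundary and is small in $C^1$, the result is again a regular law, because $\partial_tG<0$. The new input is a formula in $q$.

By \eqref{eq:cox}, the new information is \eqref{eq:variational}, with time and $X$ as the two variables, $\cH=\{\int b=0\}$, and
\[
Q_0=\sum_{d=0}^1w_d\,(d-a-b)^2,\qquad Q_1=w_{d_*}(d_*-a-b)^2 .
\]
Condition (a) of Theorem~\ref{thm:two} holds because the $w_d$ are bounded away from zero. Condition (b) holds by the choice of $d_*$. So $I_P$ has no closed form.

Finally, suppose that $c_P\ell_P^*$ has one. Its values at $\Delta=1$ and $\Delta=0$, for the same $(t,d,x)$, differ by $c_P\{d-a_P(t)-b_P(x)\}$. A further difference in $d$ gives $c_P$. Hence $a_P+b_P$ has a closed form, and substitution in \eqref{eq:cox} gives one for $I_P$. This is a contradiction.
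\end{proof}

\end{document}
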